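# Stopping Early Is Hard: The Trade-off between Time and Sample Size in Progressive Sampling for Frequent Itemsets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much computation a progressive sampling algorithm for Frequent Itemsets needs in order to stop early, a question raised by Riondato and Upfal. On a dataset of VC-dimension $v$, a sample of $O(v/\varepsilon^2)$ transactions gives all frequencies within $\varepsilon$, while static sampling uses $O(d/\varepsilon^2)$ transactions, where $d$ is the d-index. We prove that, unless NP = RP, every polynomial-time stopping rule needs a constant fraction of the static sample size on some datasets with $v\le d^{\eta}$. This holds for every $\eta>0$, every $\varepsilon<1/2$, and every estimator, and the assumption is necessary. We also find the trade-off curve. With $N$ items and fixed accuracy, time $2^{O(t)}$ gives a sample within a factor $O(N/t)$ of the ideal size, whereas a factor $N/t^{1+\eta}$ would solve 3SAT with $\ell$ clauses in time $2^{\ell^{1-\Omega(1)}}$. At the core is a reduction showing that it is NP-hard, under randomized reductions, to tell whether itemsets shatter almost all of $n$ given transactions or at most $n^\eta$ of them.

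## Categories and Subject Descriptors

H.2.8 [**Database Management**]: Database Applications—*Data mining*

## General Terms

Algorithms, Theory

## Keywords

Frequent Itemsets; Hardness of Approximation; Progressive Sampling; Rademacher Averages; VC-Dimension

## 1. INTRODUCTION

The Frequent Itemsets (FIs) of a large dataset can be approximated from a random sample, provided that every itemset has nearly the same frequency in the sample as in the dataset. The sample size at which this happens varies enormously between datasets. *Static* methods fix a safe size in advance, using a quantity such as the number of items or the d-index [21]. *Progressive* methods let the sample grow until a stopping condition certifies it, in the hope of finishing much earlier on easy datasets.

Known stopping conditions are either cheap or sharp. Riondato and Upfal [22] bound the Rademacher average of the sample in one scan, without mining it, but their bound can be loose. MCRapper [19] estimates the average itself, by a search that can take exponential time. The main question left open in [22] is how the cost of a stopping condition trades off against the sample size at which it is met. In particular, can one condition be both cheap and sharp?

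**Contributions.** We answer this question in the worst case. Our lower bounds apply to every stopping rule, whatever it computes and whatever schedule it follows. The rule may be given the distinct transactions of the dataset for free, and it may use any estimator, at no cost, after it has stopped.

1. *Efficient progressive sampling cannot always improve on static sampling* (Thm. 4). Unless NP = RP, every polynomial-time rule draws more than $10^{-4}(1-2\varepsilon)^2d/\varepsilon^2$ transactions on some datasets with d-index at most $d$ for which $O(d^\eta/\varepsilon^2)$ would suffice. This covers all $\varepsilon<1/2$, and for $\varepsilon\ge1/2$ no sample is needed. If NP = RP, a polynomial-time rule matches the VC-dimension bound on every dataset.

2. *The trade-off curve* (Thm. 5). Fix the accuracy, and compare a rule with an ideal sampler that knows the dataset and aims at a finer fixed accuracy. With $N$ items and time $2^{O(t)}$, a rule can stay within a factor $O(N/t)$ of the ideal sample size. A factor $N/t^{1+\eta}$ would give an algorithm for 3SAT with running time $2^{\ell^{1-\Omega(1)}}$.

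3. *An exponential jump* (Thm. 6). On datasets of VC-dimension $v$, time $2^{O(v)}\mathrm{poly}(N)$ suffices to stop after $O(v)$ draws. With time $2^{v^{1-\eta}}\mathrm{poly}(N)$, a rule needs $2^{v^{\Omega(1)}}$ draws, or the same consequence for 3SAT follows.

4. *An extreme gap for the Rademacher average* (Thm. 3 and Corol. 1). It is hard to distinguish samples of size $n$ with average at least $1/2-\eta$ from samples with average at most $n^{-1/2+\eta}$. These are essentially the two ends of its range.

The upper bounds use standard tools. Our contribution is the matching lower bounds and the construction behind them.

**Outline.** Sect. 2 discusses earlier work and Sect. 3 defines the model. Sect. 4 contains the construction, the theorems, and their proofs. Sect. 5 lists the remaining questions.

## 2. RELATED WORK

Sampling for FIs goes back to Toivonen [23]. Chakaravarthy et al. [5] bound the sample size through the longest transaction, and Riondato and Upfal [21] through the d-index, which bounds the VC-dimension and is at most the number of distinct transactions. Progressive algorithms with guarantees appear in [13, 20, 22], and Pellegrina et al. [19] compute Monte-Carlo Rademacher averages by branch and bound. These works give upper bounds. The lower bounds of Liberty et al. [14] are information-theoretic, and concern datasets that have no small summary. We study datasets for which a small sample is accurate but cannot be recognized as such efficiently.

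The VC-dimension is hard to approximate for classes given by circuits [17] and for explicit classes [15]. For itemsets, a shattered set is an induced matching in the bipartite graph that joins each transaction to its missing items. Chalermsook et al. [6, 7] show that induced matching is hard to approximate within $n^{1-\eta}$, and study its trade-off between time and approximation. A large ratio is not enough for our purpose. A reduction does not know where the shattered set lies, so at a fixed $\varepsilon$ that set must contain a constant fraction of the transactions. To reach every $\varepsilon<1/2$, it must contain almost all of them. Hardness results for agreement with conjunctions [10, 11] concern one labeling of the points, whereas we must control all labelings at once.

The closest result in spirit is by Blanc et al. [3]. They derive trade-offs between time and samples in PAC learning from NP-hardness, including an equivalence with NP = RP. Their concept classes are built from encodings of NP certificates. Our class is the ordinary class of itemsets, and the task is to decide when to stop.

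We use the PCP theorems of Dinur et al. [8] and of Moshkovitz and Raz [16], and we borrow several known ideas. Representing accepting local views as combinatorial objects is due to Feige et al. [9]. Amplification by random tests and a union bound follows Berman and Schnitger [2] and Zuckerman [26]. Rounding short lists of labels is a standard Label Cover argument, and examples that penalize a conjunction for each variable it uses appear in [10]. Lemma 3 adapts the classical hypercube method [25].

Algorithms for 3SAT with running time $2^{o(\ell)}$ were announced in October 2026 [1, 18], so we do not assume the Exponential Time Hypothesis. Our superpolynomial bounds are stated as reductions whose conclusion is a running time of $2^{\ell^{1-\Omega(1)}}$. To our knowledge, no such algorithm is known.

## 3. DEFINITIONS AND PRELIMINARIES

Let $\mathcal I$ be a set of $N$ items. Transactions and itemsets are subsets of $\mathcal I$, possibly empty. A *dataset* $\mathcal D$ is a finite bag of transactions, and $f_{\mathcal D}(A)$ is the fraction of them that contain the itemset $A$. A *sample* $\mathcal S=(\tau_1,\dots,\tau_n)$ consists of independent uniform draws from $\mathcal D$. Its *maximum deviation* and its *Rademacher average* are

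$$\Delta(\mathcal S)=\max_{A\subseteq\mathcal I}|f_{\mathcal S}(A)-f_{\mathcal D}(A)|,\qquad \mathcal R_{\mathcal S}=\mathbb E_\sigma\max_{A\subseteq\mathcal I}\Big|\frac1n\sum_{i:\,A\subseteq\tau_i}\sigma_i\Big|,$$

where the $\sigma_i$ are independent uniform signs. The *ideal sample size* $n^*(\mathcal D,\varepsilon)$ is the least $n\ge1$ with $\mathbb E\Delta(\mathcal S)\le\varepsilon$.

Given a list of transactions $(\tau_u)$, a set $W$ of indices is *shattered* if for every $X\subseteq W$ some itemset $A$ has $\{u\in W:A\subseteq\tau_u\}=X$. The *VC-dimension* $\mathsf{VC}$ of the list is the largest size of a shattered set.

LEMMA 1. *A set $W$ is shattered if and only if every $u\in W$ has a* private item, *that is, an item that is missing from $\tau_u$ and belongs to $\tau_w$ for all other $w\in W$.*

PROOF. An itemset that selects $W\setminus\{u\}$ contains a private item of $u$. Conversely, one private item for each element of $W\setminus X$ gives an itemset that selects $X$. □

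Thus the VC-dimension is at most $N$ and at most the number of distinct transactions. Also, $\mathsf{VC}(\mathcal S)\le\mathsf{VC}(\mathcal D)$. We use the following standard facts.

THEOREM 1 (SEE [4, 24]). *There is an absolute constant $K$ such that, for every dataset and every $n$:*

1. *with probability at least $1-\delta$, $\ \Delta(\mathcal S)\le2\mathcal R_{\mathcal S}+3\sqrt{\ln(2/\delta)/(2n)}$;*
2. *$\mathcal R_{\mathcal S}\le K\sqrt{(\mathsf{VC}(\mathcal S)+1)/n}$;*
3. *$\frac12\mathbb E\Delta(\mathcal S)\le\mathbb E\mathcal R_{\mathcal S}\le2\mathbb E\Delta(\mathcal S)+1/\sqrt n$, and $\mathbb E\Delta(\mathcal S)$ is non-increasing in $n$.*

In particular, $n^*(\mathcal D,\varepsilon)=O((\mathsf{VC}(\mathcal D)+1)/\varepsilon^2)$. From now on we fix a rational $\varepsilon\in(0,1/2)$ and write $\kappa=1-2\varepsilon$.

DEFINITION 1. *A* stopping rule *is a randomized algorithm that receives $\mathcal I$, draws transactions from $\mathcal D$ one at a time, and may stop at any point. An* informed *rule also receives the set of distinct transactions of $\mathcal D$, without their multiplicities.*

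*A rule is* sound *if some function, not necessarily efficient, maps its input, coins, and draws to estimates $\hat f(A)$ such that, for every dataset,*

$$\Pr\Big(\text{the rule stops and }\max_A|\hat f(A)-f_{\mathcal D}(A)|>\varepsilon\Big)\le\frac1{10}.$$

*A rule* stops within $(n,T)$ *on $\mathcal D$ if, with probability at least $1/2$, it stops after at most $n$ draws and $T$ steps. It is* polynomial *if its running time is always bounded by a polynomial in its input length and the number of draws made so far.*

With $\hat f=f_{\mathcal S}$, soundness is the requirement of [22, Lemma 1], whose $\varepsilon/2$ is our $\varepsilon$. Lower bounds for failure probability $1/10$ also hold for any smaller failure probability.

**Goal.** We want to know for which pairs $(n,T)$ a sound rule can stop within $(n,T)$ on all datasets with small VC-dimension, or with small ideal sample size.

## 4. THE COST OF STOPPING WITH GUARANTEES

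We first give the upper bounds (Sect. 4.1). We then show that no sound rule stops early when almost all transactions are shattered (Sect. 4.2). Next we turn a formula into a list of transactions that is almost entirely shattered if the formula is satisfiable, and has small VC-dimension otherwise (Sect. 4.3). A rule that stops early on easy datasets therefore decides satisfiability (Sect. 4.4 and 4.5).

### 4.1 What a stopping condition can achieve

LEMMA 2. *There are sound rules with the following behavior on every dataset with $N$ items, $d$ distinct transactions, and VC-dimension $v$.*

1. *A polynomial rule makes $O(\min\{d,N\}/\varepsilon^2)$ draws.*
2. *A rule makes $O((v+1)/\varepsilon^2)$ draws and takes $(1/\varepsilon)^{O(v+1)}\mathrm{poly}(N)$ steps. If NP = RP, a polynomial rule achieves this number of draws with probability at least $9/10$.*
3. *Given an integer $1\le t\le N$, a rule stops within $\big(O_\varepsilon(N/t)\cdot n^*(\mathcal D,\varepsilon'),\ 2^t\,\mathrm{poly}(N)\big)$ for every $\varepsilon'\le\varepsilon/100$.*

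PROOF. We follow the scheme of [22], dividing the failure probability among the iterations. For $i\ge1$, let $n_i=2^i\lceil\varepsilon^{-2}\rceil$ and $\delta_i=2^{-i}/20$, and let $\mathcal S_i$ consist of the first $n_i$ draws. Given upper bounds $\rho_i\ge\mathcal R_{\mathcal S_i}$, stop at the first $i$ with

$$2\rho_i+3\sqrt{\ln(2/\delta_i)/(2n_i)}\le\varepsilon .$$

By Thm. 1, the probability of stopping with $\Delta(\mathcal S_i)>\varepsilon$ is at most $1/20$. There is an absolute constant $i_0$ such that the condition holds whenever $i\ge i_0$ and $\rho_i\le\varepsilon/4$.

For part 1, take $\rho_i=K\sqrt{(u_i+1)/n_i}$, where $u_i$ is the minimum of $N$ and the number of distinct transactions in $\mathcal S_i$.

For part 2, take $u_i=\mathsf{VC}(\mathcal S_i)$ instead. The rule stops by some size $n=O((v+1)/\varepsilon^2)$. To compute $u_i$, test subsets of increasing size with Lemma 1 until no subset of the current size is shattered. This examines at most $(en/(v+1))^{v+1}$ subsets. By Lemma 1, deciding whether $\mathsf{VC}(\mathcal S_i)\ge u$ is in NP. If NP = RP, we can therefore compute $u_i$ in polynomial time with error probability $\delta_i$, which adds $1/20$ to the failure probability.

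For part 3, take $\rho_i=\mathcal R_{\mathcal S_i}$ if $n_i\le t/2$, and $\rho_i=K\sqrt{(N+1)/n_i}$ otherwise. Every itemset occurs in the same sample transactions as the intersection of the sample transactions that contain it, the empty intersection being $\mathcal I$. Enumerating these intersections and all sign vectors gives $\mathcal R_{\mathcal S_i}$ in time $4^{n_i}\mathrm{poly}(N)$.

Let $i\ge i_0$ be least with $n_i\ge\max\{n^*(\mathcal D,\varepsilon'),(200/\varepsilon)^2\}$. Then $n_i=O_\varepsilon(n^*(\mathcal D,\varepsilon'))$, and $\mathbb E\mathcal R_{\mathcal S_i}\le\varepsilon/40$ by Thm. 1. If $n_i\le t/2$, Markov's inequality shows that the rule stops by iteration $i$ with probability at least $9/10$. Otherwise $n^*(\mathcal D,\varepsilon')=\Omega_\varepsilon(t)$, and the rule always stops after $O_\varepsilon(N)$ draws. □

### 4.2 Shattered transactions prevent early stopping

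Consider a list $\tau_1,\dots,\tau_d$ with $d$ even, and let

$$\beta=\frac{4\varepsilon}{1+2\varepsilon}<1,\qquad n_0(d)=\frac{\kappa^2d}{10^4\,\varepsilon^2}.$$

For $\xi\in\{-1,1\}^{d/2}$, let $\mathcal D_\xi$ be the dataset that gives weight $(1+\beta\xi_i)/d$ to $\tau_{2i-1}$ and weight $(1-\beta\xi_i)/d$ to $\tau_{2i}$. The weights are positive rationals. Hence all the $\mathcal D_\xi$ have the same distinct transactions and the same VC-dimension as the list.

LEMMA 3. *Suppose that $\kappa^2d\ge1000$ and that the list has VC-dimension at least $(1-\kappa/8)d$. For uniformly random $\xi$, a sound informed rule stops on $\mathcal D_\xi$ after at most $n_0(d)$ draws with probability at most $1/4$.*

PROOF. Fix a largest shattered set, and call a pair $\{2i-1,2i\}$ *good* if it lies in this set. The number $h$ of good pairs satisfies $d/2-\kappa d/8\le h\le d/2$. Let $\zeta\in\{-1,1\}^h$ be the part of $\xi$ on the good pairs.

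Let $n=\lfloor n_0(d)\rfloor$. Let $Y$ consist of the rest of $\xi$, the coins of the rule, and the indices of the first $n$ draws, which we generate even if the rule stops earlier. Let $E$ be the event that the rule stops after at most $n$ draws and all its estimates are within $\varepsilon$ of $f_{\mathcal D_\xi}$. By soundness, it suffices to show that $E$ has probability at most $0.15$.

Fix $Y$, and let $G$ be the set of vectors $\zeta$ for which $E$ holds. We claim that

$$|G|/2^h\le e^{-\kappa^2d/64}.\tag{1}$$

Assume that $G$ is non-empty, and let $\zeta,\zeta'\in G$ differ in $r$ coordinates. In each of these $r$ pairs, take the element that is heavier under $\zeta$. Some itemset selects exactly these elements among those of the good pairs. Its frequencies under $\zeta$ and $\zeta'$ differ by $2\beta r/d$, because the weights outside the good pairs are the same. Both frequencies are within $\varepsilon$ of the same estimate, so

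$$r\le\varepsilon d/\beta=d/2-\kappa d/4 .$$

It follows that $G$ and $-G$ are at Hamming distance at least $h-(d/2-\kappa d/4)\ge\kappa d/8$.

The distance to $G$ is a 1-Lipschitz function on $\{-1,1\}^h$ that is zero on $G$ and at least $\kappa d/8$ on $-G$. Either it is at least $\kappa d/16$ below its mean on all of $G$, or it is at least $\kappa d/16$ above its mean on all of $-G$. Since $|G|=|-G|$, McDiarmid's inequality gives $|G|/2^h\le\exp(-2(\kappa d/16)^2/h)$, which implies (1).

Let $\mathbb P$ be the law of $(\zeta,Y)$. Let $\mathbb Q$ be the law obtained when the draws instead give weight $1/d$ to each element of a good pair. Under $\mathbb Q$, the vector $\zeta$ is uniform and independent of $Y$, so $\mathbb Q(E)\le e^{-\kappa^2d/64}$. Bounding the Kullback–Leibler divergence of each draw by its $\chi^2$-divergence gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le n\beta^2\le16n\varepsilon^2$. By the data processing inequality, $\mathbb P(E)\ln(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2$. Therefore

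$$\mathbb P(E)\le\frac{64\,(16n\varepsilon^2+\ln2)}{\kappa^2d}\le0.1024+0.045<0.15 .\qquad\square$$

All our lower bounds for stopping rules use Lemma 3 through the following consequence.

LEMMA 4. *Fix a sound informed rule. Suppose that a randomized procedure turns a formula into a bound $T$ and a list of even length $d\ge1000/\kappa^2$ such that, with probability at least $0.99$:*

1. *if the formula is satisfiable, the list has VC-dimension at least $(1-\kappa/8)d$;*
2. *if it is not, the rule stops within $(n_0(d),T)$ on every $\mathcal D_\xi$.*

*Then the formula can be decided with error probability at most $1/3$, using $O(1)$ runs of the procedure and further time polynomial in $T$ and in the size of the list.*

PROOF. Build the list, choose $\xi$ uniformly, and simulate the rule on $\mathcal D_\xi$ for at most $n_0(d)$ draws and $T$ steps. If the formula is satisfiable, the rule stops with probability at most $0.26$, by Lemma 3. Otherwise it stops with probability at least $0.49$. A constant number of independent repetitions separates the two cases. □

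Here and below, rational probabilities are simulated by fair coins with negligible error.

### 4.3 Building datasets from constraint systems

A *constraint system* $\Phi$ of arity $q$ over an alphabet $\Sigma$ is a list of $m$ constraints. Each involves between 1 and $q$ variables and is given by its satisfying local assignments. We assume that every variable occurs in some constraint. The *value* of $\Phi$ is the largest fraction of constraints satisfied by one assignment.

An *atom* is a pair $(x,b)$ of a variable and a value $b\in\Sigma$. The *weight* $\omega$ of the variable $x$, and of each atom $(x,b)$, is the fraction of constraints that involve $x$. Every weight lies in $[1/m,1]$, the weights of the variables sum to at most $q$, and there are at most $qm|\Sigma|$ atoms. The weight $\omega(Z)$ of a set of atoms is the sum of their weights.

The construction has three parameters: a rational $\gamma\in(0,1)$, an even integer $g\ge2$, and $s\in(0,1)$. Define

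$$L=\Big\lceil\frac q\gamma\ln(20g)\Big\rceil,\qquad k=mL\big\lceil\log_2(qm|\Sigma|+1)\big\rceil+8,\qquad v=3k,\qquad d=gv,$$

$$j=\Big\lceil\frac{(2q+2)\ln(20g)}{\ln(1/s)}\Big\rceil,\qquad\Lambda=|\Sigma|^{qj}.$$

We require that

$$s\le(L+1)^{-(2q+2)}.\tag{2}$$

**Construction.** All random choices are independent.

1. For each $u\in\{1,\dots,d\}$, choose a *test* $Q_u$, a sequence of $j$ uniformly random constraints.
2. For each $u$, choose a set $F_u$ of *forbidden* atoms, including each atom $z$ with probability $\gamma\,\omega(z)/q$.
3. Create an item $(u,\alpha)$ for each $u$ and each sequence $\alpha$ consisting of one satisfying local assignment for every constraint in $Q_u$. Let $\mathrm{at}(\alpha)$ be the set of atoms used by these local assignments.
4. Output $\tau_1,\dots,\tau_d$, where
$$(u,\alpha)\in\tau_w\iff w\ne u\ \text{ and }\ \mathrm{at}(\alpha)\cap F_w=\emptyset .$$

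There are at most $\Lambda d$ items, and the construction takes time polynomial in $\Lambda d$.

The forbidden sets are sparse, so a single assignment avoids almost all of them. On the other hand, the private items of a large shattered set must jointly avoid many forbidden sets. This leaves them only a short list of values for a typical variable, and short lists pass few tests.

To make this precise, call a set $Z$ of atoms *light* if $\omega(Z)<L$, and *heavy* otherwise. Say that $Z$ *covers* a constraint if it contains all the atoms of some satisfying local assignment. It covers a test if it covers all the constraints of the test.

LEMMA 5. *If $\Phi$ has value at most $s$, a light set covers at most a fraction $s^{1/(2q+2)}$ of the constraints.*

PROOF. Let $Z$ be light and let $R=s^{-1/(q+1)}$. Call a variable *crowded* if it appears in more than $R$ atoms of $Z$. The crowded variables have total weight at most $L/R$, so they occur in at most a fraction $L/R$ of the constraints.

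Assign to each variable $x$, independently, a uniformly random $b$ with $(x,b)\in Z$, or an arbitrary value if there is none. A covered constraint with no crowded variable is satisfied with probability at least $R^{-q}$. Such constraints therefore make up a fraction at most $R^qs=1/R$. In total, $Z$ covers a fraction at most $(L+1)/R$, which is at most $R^{-1/2}$ by (2). □

LEMMA 6. *Each of the following holds with probability at least $0.99$.*

1. *If $\Phi$ has value 1, the list has VC-dimension at least $(1-100\gamma)d$.*
2. *If $\Phi$ has value at most $s$, the list has VC-dimension less than $v=d/g$.*

PROOF. *Part 1.* Let $Z^*$ be the set of atoms of a satisfying assignment, and let $W^*=\{u:F_u\cap Z^*=\emptyset\}$. Since $\omega(Z^*)\le q$, each $u$ lies outside $W^*$ with probability at most $\gamma$. By Markov's inequality, $|W^*|\ge(1-100\gamma)d$ with probability at least $0.99$.

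Let $\alpha_u$ be the restriction of the assignment to the constraints in $Q_u$. Then $\mathrm{at}(\alpha_u)\subseteq Z^*$, so for $u\in W^*$ the item $(u,\alpha_u)$ is private to $u$ in $W^*$. By Lemma 1, $W^*$ is shattered.

*Part 2.* We first show that, with probability at least $0.99$:

- (a) every heavy set is disjoint from fewer than $k$ of the sets $F_u$;
- (b) every light set covers fewer than $k$ of the tests $Q_u$.

Let $\mathcal Z$ be the family of sets with at most $mL$ atoms, so that $|\mathcal Z|\le(qm|\Sigma|+1)^{mL}\le2^{k-8}$. Atoms have weight at least $1/m$. Hence every light set belongs to $\mathcal Z$, and every heavy set has a heavy subset in $\mathcal Z$. It suffices to prove (a) and (b) for the members of $\mathcal Z$.

A fixed heavy set is disjoint from $F_u$ with probability at most $e^{-\gamma L/q}\le1/(20g)$. By Lemma 5, a fixed light set covers $Q_u$ with probability at most $s^{j/(2q+2)}\le1/(20g)$. In both cases the events are independent over $u$, so at least $k$ of them occur with probability at most

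$$\binom dk(20g)^{-k}\le\Big(\frac{3e}{20}\Big)^k\le2^{-k}.$$

A union bound over $\mathcal Z$ gives (a) and (b) with probability at least $1-2^{-8}$.

Assume (a) and (b), and suppose that a set $W$ of size $3k$ is shattered. Split it into $W_1$ of size $k$ and $W_2$ of size $2k$. For each $u\in W_2$, choose an item $a_u=(u',\alpha_u)$ that is private to $u$ in $W$, and let

$$Z=\bigcup_{u\in W_2}\mathrm{at}(\alpha_u).$$

For $w\in W_1$, the transaction $\tau_w$ contains all these items, so $F_w\cap Z=\emptyset$. By (a), $Z$ is light. Each item $a_u$ is missing from $\tau_u$, for one of two reasons.

- *We have $u'=u$.* Then $Z$ covers $Q_u$. By (b), this happens for fewer than $k$ indices $u$.
- *Some atom $z_u\in\mathrm{at}(\alpha_u)$ lies in $F_u$.* For every other $w\in W_2$ we have $a_u\in\tau_w$, and hence $z_u\notin F_w$. The atoms $z_u$ are therefore distinct, and this happens for at most $|Z|\le mL<k$ indices $u$.

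Thus $|W_2|<2k$, a contradiction. □

**Blocks of transactions.** For bounds in terms of $N$, we want the number of transactions to be proportional to the number of items. Given an even integer $M$, the *$M$-fold list* has items $(u,\alpha,i)$ and transactions $\tau_{w,i'}$, for $1\le i,i'\le M$, where

$$(u,\alpha,i)\in\tau_{w,i'}\iff(w,i')\ne(u,i)\ \text{ and }\ \mathrm{at}(\alpha)\cap F_w=\emptyset .$$

We add items that belong to all transactions until there are exactly $N=\Lambda dM$ items. The $M$ transactions with the same $w$ form a *block*. We order the list block by block, so that each block has weight $1/d$ in every $\mathcal D_\xi$.

LEMMA 7. *For the $M$-fold list, each of the following holds with probability at least $0.99$.*

1. *If $\Phi$ has value 1, the VC-dimension is at least $(1-100\gamma)dM$.*
2. *If $\Phi$ has value at most $s$, then for all $\xi$ and $n$, a sample of size $n$ from $\mathcal D_\xi$ has $\mathbb E\Delta(\mathcal S)\le1/g+\frac12\sqrt{d/n}$.*

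PROOF. For part 1, take $W^*$ and $\alpha_u$ from the proof of part 1 of Lemma 6. The item $(u,\alpha_u,i)$ is private to $(u,i)$ in $W^*\times\{1,\dots,M\}$.

For part 2, assume that the original list has VC-dimension less than $d/g$. Fix an itemset $A$. Let $B_1$ be the set of blocks in which all transactions contain $A$, and $B_2$ the set of blocks in which some but not all do.

If $u\in B_2$, then no item of $A$ uses an atom of $F_u$, and so $A$ must contain an item of the form $(u,\alpha,i)$. In the original list, $(u,\alpha)$ is then private to $u$ in $B_2$. Hence $B_2$ is shattered there, and its blocks have total weight less than $1/g$.

Let $p$ and $\hat p$ be the distributions of the block index in $\mathcal D_\xi$ and in the sample. We have

$$p(B_1)\le f_{\mathcal D_\xi}(A)\le p(B_1\cup B_2),\qquad\hat p(B_1)\le f_{\mathcal S}(A)\le\hat p(B_1\cup B_2).$$

Since $A$ was arbitrary, $\Delta(\mathcal S)\le1/g+\frac12\|\hat p-p\|_1$. Each of the $d$ coordinates of $\hat p$ has variance at most $1/(dn)$, so $\mathbb E\|\hat p-p\|_1\le\sqrt{d/n}$. □

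### 4.4 Polynomial-time stopping conditions

We apply the construction to two known families of constraint systems.

THEOREM 2 ([8, 16]). *A 3CNF formula with $\ell$ clauses can be transformed into a constraint system that has value 1 if the formula is satisfiable and value at most $s$ otherwise, with either of the following sets of parameters.*

1. *(Dinur et al. [8].) The arity is an absolute constant, $\log|\Sigma|=\Theta(\sqrt{\log\ell})$, and $s=2/|\Sigma|$. The transformation takes polynomial time.*
2. *(Moshkovitz and Raz [16].) The arity is 2, the bound $s\le1/2$ is any prescribed function of $\ell$, $m\le\ell^{1+o(1)}\mathrm{poly}(1/s)$, and $\log|\Sigma|\le\mathrm{poly}(1/s)$. The transformation takes time polynomial in $\ell$, $1/s$, and $|\Sigma|$.*

By repeating the list of constraints, we may assume that $m\ge\ell$. Throughout, $\ell$ is sufficiently large.

THEOREM 3 (SHATTERING GAP). *There is an absolute constant $C$ with the following property. For every $\eta\in(0,1)$, a randomized polynomial-time algorithm maps a 3CNF formula with $\ell$ clauses to a list of even length $d\ge\ell$ on at most $d^C$ items. With probability at least $0.99$, the VC-dimension of the list is at least $(1-\eta)d$ if the formula is satisfiable, and at most $d^\eta$ if it is not.*

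PROOF. We may assume that $\eta$ is rational. Use part 1 of Thm. 2, and let $B$ be an absolute constant with $m\le\ell^{B-1}$. Take $\gamma=\eta/100$ and $g=2\ell^{\lceil B/\eta\rceil}$.

Then $L=O_\eta(\log\ell)$, while $1/s=2^{\Theta(\sqrt{\log\ell})}$, so (2) holds. Moreover, $v\le\ell^B\le g^\eta\le d^\eta$, and $d=gv$ is polynomial in $\ell$. Since $\ln|\Sigma|\le2\ln(1/s)$, we have

$$\Lambda=|\Sigma|^{qj}\le|\Sigma|^q(20g)^{4q(q+1)}\le d^{C-1}$$

for an absolute constant $C$. Lemma 6 completes the proof. □

We can now characterize when efficient progressive sampling improves on static sampling.

THEOREM 4 (POLYNOMIAL RULES). *For every rational $\varepsilon\in(0,1/2)$ and every $\eta\in(0,1)$, the following are equivalent.*

1. *NP = RP.*
2. *Some sound polynomial rule stops on every dataset $\mathcal D$ after $O((\mathsf{VC}(\mathcal D)+1)/\varepsilon^2)$ draws, with probability at least $1/2$.*
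3. *Some sound informed rule, for all large $d$, stops within*
$$\Big(\frac{(1-2\varepsilon)^2}{10^4}\cdot\frac d{\varepsilon^2},\ \ d^{O(1)}\Big)$$
*on every dataset with at most $d$ distinct transactions, at most $d^C$ items, and VC-dimension at most $d^\eta$.*

PROOF. Statement 1 implies statement 2 by Lemma 2. Statement 2 implies statement 3 because $d^\eta=o(d)$.

Assume statement 3, and apply Thm. 3 with parameter $\min\{\eta,\kappa/8\}$. Every $\mathcal D_\xi$ has the same VC-dimension as the resulting list, so the hypotheses of Lemma 4 hold with $T=d^{O(1)}$. Hence 3SAT is in BPP. By the self-reducibility of 3SAT, this gives NP = RP. □

The datasets in statement 3 have d-index at most $d$, so static sampling [21] handles them with $O(d/\varepsilon^2)$ draws, as does part 1 of Lemma 2. Their ideal sample size is $O(d^\eta/\varepsilon^2)$. Unless NP = RP, no polynomial rule saves more than a constant factor over the static size on all of them.

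### 4.5 Trading time for sample size

We now allow superpolynomial time, and compare the rule with the ideal sample size of each dataset. The lower bounds hold however fine the fixed accuracy $\varepsilon'$ required of the ideal sampler.

THEOREM 5 (TRADE-OFF). *Fix a rational $\varepsilon\in(0,1/2)$ and $\varepsilon'\in(0,\varepsilon/100]$, and write $n^*=n^*(\mathcal D,\varepsilon')$.*

1. *There is $c>0$ such that the following holds unless NP = RP. For every $\eta>0$ and every sound polynomial informed rule, there are datasets with arbitrarily large $N$ and $n^*\le N^\eta$ on which the rule makes more than $cN$ draws with probability greater than $1/2$.*

2. *Let $\eta>0$. Let $t=t(N)$ be a non-decreasing, polynomial-time computable integer function with $\log_2N\le t(N)\le N^{1/(1+\eta)}$ and $t(2N)\le2t(N)$ for large $N$. Some sound rule stops on every dataset within*
$$\big(O(N/t)\cdot n^*,\ 2^{O(t)}\big).$$
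*Suppose that a sound informed rule stops within*
$$\big((N/t^{1+\eta})\cdot n^*,\ 2^{O(t)}\big)$$
*for all large $N$, on every dataset with $N$ items and at most $N$ distinct transactions. Then 3SAT with $\ell$ clauses has a randomized algorithm with running time $2^{\ell^{1/(1+\eta)+o(1)}}$.*

PROOF. The upper bound in part 2 is part 3 of Lemma 2.

For the lower bounds, take $q=2$, $\gamma=\kappa/800$, an even constant $g\ge2/\varepsilon'$, and $s=(L+1)^{-6}$. Use part 2 of Thm. 2. Since $s$ is constant, we may take $\Sigma$ to be a fixed alphabet. Then $\Lambda$ is a constant and $d=\ell^{1+o(1)}$.

The $M$-fold list has $N=\Lambda dM$ items and length $N/\Lambda$, and

$$n_0(N/\Lambda)=cN,\qquad\text{where }c=\frac{\kappa^2}{10^4\Lambda\varepsilon^2}.$$

By Lemma 7, the first hypothesis of Lemma 4 holds. If the formula is unsatisfiable, Lemma 7 shows that, with probability at least $0.99$, every $\mathcal D_\xi$ has

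$$n^*\le C_1d,\qquad\text{where }C_1=\lceil1/\varepsilon'^2\rceil .\tag{3}$$

This bound does not depend on $M$, which we are free to choose.

For part 1, take $M=2(C_1d)^{\lceil1/\eta\rceil}$. Then $N$ is polynomial in $\ell$, and (3) gives $n^*\le N^\eta$. If the claim failed for some rule, the second hypothesis of Lemma 4 would hold with $T$ polynomial in $\ell$. This would give NP = RP.

For part 2, let $M\ge2$ be the least power of two with $t(N)^{1+\eta}\ge C_1d/c$. By (3), we have $(N/t^{1+\eta})\,n^*\le cN$, so the second hypothesis of Lemma 4 holds with $T=2^{O(t)}$.

Moreover, $t(N)=O(d^{1/(1+\eta)})$. For $M>2$, this follows from the minimality of $M$ and from $t(N)\le2t(N/2)$. For $M=2$, it follows from $t(N)\le N^{1/(1+\eta)}$. Since $N\le2^t$, the whole algorithm runs in time $2^{O(t)}\le2^{\ell^{1/(1+\eta)+o(1)}}$. □

Thus, unless 3SAT can be solved in time $2^{\ell^{1-\Omega(1)}}$, the overshoot factor $O(N/\log T)$ achievable in time $T$ cannot be improved to $N/(\log T)^{1+\eta}$. In terms of the VC-dimension, the transition is abrupt. Lemma 2 achieves $O(v)$ draws in time $2^{O(v)}\mathrm{poly}(N)$, and lowering the exponent of the time to $v^{1-\eta}$ costs exponentially many draws.

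THEOREM 6. *For every $\eta\in(0,1)$ there is $c>0$ with the following property. Suppose that, for all large $v$, a sound informed rule stops within*
$$\big(2^{v^c},\ 2^{v^{1-\eta}}N^{O(1)}\big)$$
*on every dataset with $N$ items, at most $N$ distinct transactions, and VC-dimension at most $v$. Then 3SAT with $\ell$ clauses has a randomized algorithm with running time $2^{O(\ell^{1-\eta/2})}$.*

PROOF. For a small rational $a>0$, take $q=2$, $\gamma=\kappa/800$, $g=2^{\lceil\ell^a\rceil}$, and $s=(L+1)^{-6}$. Use part 2 of Thm. 2 and the original list of Sect. 4.3, padded to $N=\Lambda d$ items with items that belong to all transactions.

We have $L=O(\ell^a)$ and $j=O(\ell^a)$. Hence

$$1/s\le\ell^{O(a)},\qquad\log|\Sigma|\le\ell^{O(a)},\qquad v\le\ell^{1+O(a)},\qquad\log N\le\ell^{O(a)},$$

with absolute constants in the exponents. Choose $a$ so that $v\le\ell^{1+\eta/2}$ and $\log N\le\sqrt\ell$, and let $c=a/2$.

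Then $v^c\le\ell^{3a/4}$ and $d\ge2^{\ell^a}$, so $2^{v^c}\le n_0(d)$. By Lemma 6, both hypotheses of Lemma 4 hold with $T=2^{v^{1-\eta}}N^{O(1)}$. Both $T$ and the time to build the list are $2^{O(\ell^{1-\eta/2})}$. □

### 4.6 Discussion

*The frequency threshold.* A stopping condition that does not depend on the threshold $\theta$, as in [22], must be sound in our sense. Indeed, an approximation in the sense of [22, Def. 1] with threshold and error parameter both equal to $2\varepsilon$ estimates every reported itemset within $\varepsilon$. The value $\varepsilon$ is a valid estimate for all the other itemsets.

Fixing a rational $\theta<1$ in advance does not avoid Thm. 4. Mix the dataset with the transaction $\mathcal I$, giving the latter weight $\theta$. Each frequency $f$ becomes $\theta+(1-\theta)f$, so every itemset is frequent. An approximation with error parameter $2(1-\theta)\varepsilon$ then estimates all the original frequencies within $\varepsilon$. The VC-dimension is unchanged, by Lemma 1, and each draw from the mixture needs at most one draw from the dataset.

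*Random hard instances.* If one-way functions exist, a single efficiently samplable family of easy datasets defeats all polynomial rules. Take a length-doubling pseudorandom generator [12], and apply Thm. 3, with $\eta\le\kappa/8$, to a formula stating that a string $y$ is in its range. For pseudorandom $y$ and random $\xi$, a sound rule stops after at most $n_0(d)$ draws with probability at most $0.26$. For uniform $y$, a sound polynomial rule must therefore do so with probability at most $0.26+o(1)$. Yet in this case the VC-dimension is at most $d^\eta$ with probability at least $0.99-o(1)$.

*Scope.* Our datasets are artificial, and the theorems are asymptotic. They do not conflict with the good performance observed on benchmark data in [19, 22]. They show that a guarantee of such performance must rely on more than a small VC-dimension or a small Rademacher average.

### 4.7 Static-sampling variant

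In the static variant of [22], a single sample is given, and its accuracy is bounded through its Rademacher average. For every sample of size $n$, this average lies between $\Omega(n^{-1/2})$ and $1/2+O(n^{-1/2})$. An efficient algorithm cannot tell the two ends apart.

COROLLARY 1. *Let $\eta\in(0,1/4)$. Unless NP = RP, no randomized polynomial-time algorithm distinguishes samples with $\mathcal R_{\mathcal S}\ge1/2-\eta$ from samples with $\mathcal R_{\mathcal S}\le n^{-1/2+\eta}$.*

PROOF. Let $\mathcal S$ be the list of Thm. 3 with parameter $\eta/2$, and let $n=d$. Suppose that a set $W$ with $|W|\ge(1-\eta/2)n$ is shattered. For each sign vector, choose an itemset that selects the elements of $W$ with positive sign. This gives

$$n\mathcal R_{\mathcal S}\ge|W|/2-(n-|W|)\ge(1/2-\eta)n .$$

If instead $\mathsf{VC}(\mathcal S)\le n^{\eta/2}$, then Thm. 1 gives $\mathcal R_{\mathcal S}\le n^{-1/2+\eta}$ for large $n$. A distinguishing algorithm would therefore place 3SAT in BPP. □

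Hence, unless NP = RP, every polynomial-time upper bound on $\mathcal R_{\mathcal S}$ is nearly vacuous on some samples whose true average is nearly as small as possible. This includes any polynomial-time refinement of the bound in [22].

## 5. CONCLUSIONS

We have determined the worst-case trade-off between the cost of a stopping condition for FIs and the size of the sample it needs. Polynomial-time progressive sampling can improve on the static bound by more than a constant factor on all easy datasets if and only if NP = RP. With more time, the achievable gain grows essentially as the logarithm of the running time, unless 3SAT has algorithms far faster than those we know of.

Three questions remain. Thm. 5 treats the accuracy as a constant, and we have not determined how the curve depends on it. The datasets of Thm. 4 have $d^{O(1)}$ items, and we do not know whether $d^{1+o(1)}$ items suffice. Finally, it would be interesting to know whether the superpolynomial bounds can be made exact by an equivalence with satisfiability, as Thm. 4 does for polynomial time.

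## 6. REFERENCES

[1] Anthropic. A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, Hexagon:2610.00577, Oct. 2026.

[2] P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Inf. Comput.*, 96(1), 1992.

[3] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

[4] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[5] V. T. Chakaravarthy, V. Pandit, and Y. Sabharwal. Analysis of sampling techniques for association rule mining. ICDT'09.

[6] P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Graph products revisited: Tight approximation hardness of induced matching, poset dimension and more. SODA'13.

[7] P. Chalermsook, B. Laekhanukit, and D. Nanongkai. Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. FOCS'13.

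[8] I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra. PCP characterizations of NP: Toward a polynomially-small error-probability. *Comput. Complexity*, 20(3), 2011.

[9] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 43(2), 1996.

[10] V. Feldman. Optimal hardness results for maximizing agreements with monomials. CCC'06.

[11] V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*, 41(6), 2012.

[12] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 28(4), 1999.

[13] S. Ji and K. Wan. An asymptotically tighter bound on sampling for frequent itemsets mining. arXiv:1703.08273, 2017.

[14] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. PODS'16.

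[15] P. Manurangsi. Improved inapproximability of VC dimension and Littlestone's dimension via (unbalanced) biclique. arXiv:2211.01443, 2022.

[16] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM*, 57(5), 2010.

[17] E. Mossel and C. Umans. On the complexity of approximating the VC dimension. *J. Comput. Syst. Sci.*, 65(4), 2002.

[18] OpenAI. The exponential time hypothesis is false. Preprint, github.com/openai/math, Oct. 2026.

[19] L. Pellegrina, C. Cousins, F. Vandin, and M. Riondato. MCRapper: Monte-Carlo Rademacher averages for poset families and approximate pattern mining. KDD'20.

[20] A. Pietracaprina, M. Riondato, E. Upfal, and F. Vandin. Mining top-$k$ frequent itemsets through progressive sampling. *Data Mining Knowl. Disc.*, 21(2):310–326, 2010.

[21] M. Riondato and E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. *ACM Trans. Knowl. Disc. from Data*, 8, 2014.

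[22] M. Riondato and E. Upfal. Mining frequent itemsets through progressive sampling with Rademacher averages. KDD'15.

[23] H. Toivonen. Sampling large databases for association rules. VLDB'96.

[24] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[25] B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.

[26] D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM J. Comput.*, 25(6), 1996.
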